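# A short proof of the risk expansion for Bayesian prediction in regular models when current and future observations differ in distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yano and Komaki (2017) expanded, to constant order, the Kullback–Leibler risk of a Bayesian predictive distribution built on a locally misspecified sub-model. Their observations are independent but need not be identically distributed, and the future sample size is proportional to the current one. We give a short, self-contained proof that uses no estimator and no central limit theorem. Each marginal likelihood is compared with a Gaussian integral whose expected logarithm is known exactly. The original statement leaves its regularity conditions implicit. We assume classical smoothness and moment conditions, nondegenerate Fisher information, a prior that is continuous and positive at the limiting parameter, and separation of distant parameters. The expansion is obtained for any centring of the local misspecification, and it is the published formula under the centring used in the published proof.

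*Key words and phrases:* Bayesian prediction, Hellinger affinity, Kullback–Leibler divergence, local misspecification, marginal likelihood.

## 1. Introduction

Suppose that $x_1,\ldots,x_{N+M}$ are independent, that $x^{(N)}=(x_1,\ldots,x_N)$ has been observed, and that $y^{(M)}=(x_{N+1},\ldots,x_{N+M})$ is to be predicted. The two samples have densities $p_\xi$ and $q_\xi$, which share a parameter $\xi\in\mathbb R^d$ of fixed dimension but may otherwise be unrelated. Extrapolation in regression is of this kind: the coefficients stay the same while the design changes.

Write $\xi=(\theta,\gamma)$ with $\theta\in\mathbb R^k$, $1\le k\le d$, and let $D=(I_k,O)^\top$ be the $d\times k$ matrix for which $D\theta=(\theta,0)$. A prior density $\pi_{\rm s}$ on the sub-model $\{D\theta:\theta\in\Theta_{\rm s}\}$ gives a predictive density, whose risk at the true value $\xi^*$ we denote by $R$:

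$$
q_{\pi_{\rm s}}(y^{(M)}|x^{(N)})=\frac{\int q_{D\theta}(y^{(M)})p_{D\theta}(x^{(N)})\pi_{\rm s}(\theta)\,{\rm d}\theta}{\int p_{D\theta}(x^{(N)})\pi_{\rm s}(\theta)\,{\rm d}\theta},
\qquad
R={\rm E}\log\frac{q_{\xi^*}(y^{(M)})}{q_{\pi_{\rm s}}(y^{(M)}|x^{(N)})}.
$$

Theorem 1 of Yano and Komaki (2017) evaluates $R$ up to ${\rm o}(1)$ when $M$ is proportional to $N$ and $\xi^*$ lies within ${\rm O}(N^{-1/2})$ of the sub-model. Their information criterion rests on this result.

First, we prove the expansion under regularity conditions that we state explicitly. Like Yano and Komaki, we write $R$ as a difference of two expected log marginal likelihoods. They go on to expand two Kullback–Leibler projections and four maximum likelihood estimators, insert these into a Laplace formula from Ghosh, Delampady and Samanta (2006), and match two quadratic forms block by block. We need one Taylor approximation, one tail estimate, and the minimum of one quadratic function. We also prove that the remainder vanishes in expectation, a step that the original argument does not carry out.

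The closest earlier method is that of Clarke and Barron (1990), who treated independent and identically distributed observations from a correctly specified model. From them we take the idea of expanding at the true parameter, so that only the first two moments of the score enter the answer. Their proof works on events that control the posterior, the Hessian and the score, and then estimates the contributions of the complements. Here a single inequality, valid for every sample, replaces that division into cases. Our tail estimate applies Hellinger affinities on a finite net, a device familiar from Le Cam (1973), Ibragimov and Has'minskii (1981), and Barron and Cover (1991).

Among related results, Sei and Komaki (2007) found a risk of the same form in locally asymptotically mixed normal models. Lattimore and Hutter (2014) bounded the divergence to the Bayes mixture from above for non-stationary sources, and Bhattacharya and Pati (2020) gave high-probability bounds for the log marginal likelihood under misspecification. Our proof does not invoke any of these results.

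Second, we check the one global condition, separation of distant parameters, in several standard settings. These include Gaussian regression with regular designs and the two improper priors used by Yano and Komaki.

Section 2 states the conditions and the expansion, Section 3 verifies separation, and Section 4 concludes. The Appendix contains the whole proof of the expansion.

## 2. The risk of the Bayesian predictive distribution under local misspecification

Let $f_i(\cdot\,;\xi)$ be the density of $x_i$. It is jointly measurable and may depend on $N$. The symbols ${\rm E}$ and ${\rm P}$ refer to $\xi^*$, $\|\cdot\|$ is the Euclidean norm of a vector or array, and $|\cdot|$ applied to a matrix is its determinant. Local misspecification means that

$$
\xi^*=D\theta_0+h/\sqrt N. \tag{2.1}
$$

Here $\theta_0$ and $h$ may be fixed or may vary with $N$, provided that $h$ is bounded and $\theta_0$ converges to an interior point $\bar\theta$ of $\Theta_{\rm s}$. Throughout, $N$ is sufficiently large.

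Let $g(\xi)$ and $\tilde g(\xi)$ be the Fisher information matrices of the current and future samples, and put $g_{\rm s}=D^\top g(D\theta_0)D$ and $\tilde g_{\rm s}=D^\top\tilde g(D\theta_0)D$. For $n\in\{N,N+M\}$ and $S\subset\Theta_{\rm s}$, define

$$
L_n(\theta)=\prod_{i=1}^n\frac{f_i(x_i;D\theta)}{f_i(x_i;\xi^*)},
\qquad
T_n(S)=N^{k/2}\int_S L_n(\theta)\pi_{\rm s}(\theta)\,{\rm d}\theta .
$$

We use the following conditions, in which sums run over $i\le N+M$.

**(C1) Smoothness.** For $\xi$ in a closed ball $U$ centred at $D\bar\theta$, the support of $f_i(\cdot\,;\xi)$ does not depend on $\xi$, and $\ell_i(\xi)=\log f_i(x_i;\xi)$ is three times continuously differentiable. The score $s_i=\nabla\ell_i(\xi^*)$ and the Hessian $H_i=\nabla^2\ell_i(\xi^*)$ satisfy ${\rm E}s_i=0$ and ${\rm E}s_is_i^\top=-{\rm E}H_i$.

**(C2) Moments.** With $F_i=\max_{j=1,2,3}\sup_U\|\nabla^j\ell_i\|$,

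$$
\sum_i{\rm E}(F_i+\|H_i\|^2)={\rm O}(N),
\qquad
\lim_{K\to\infty}\sup_N\frac1N\sum_i{\rm E}\big[\|s_i\|^2;\|s_i\|>K\big]=0 .
$$

**(C3) Information.** For some $\lambda>0$, $g_{\rm s}\succeq\lambda NI_k$. Both $g(\xi^*)-g(D\theta_0)$ and $\tilde g(\xi^*)-\tilde g(D\theta_0)$ are ${\rm o}(N)$.

**(C4) Prior.** The density $\pi_{\rm s}$, which may be improper, is continuous and positive at $\bar\theta$.

**(C5) Separation.** For each fixed $\delta>0$, the set $\Theta_\delta=\{\theta\in\Theta_{\rm s}:\|\theta-\bar\theta\|>\delta\}$ satisfies ${\rm E}\log\{1+T_N(\Theta_\delta)\}\to0$.

**Theorem 1.** *Assume $M={\rm O}(N)$, (2.1) and (C1)–(C5), and let $\tilde g(\xi^*)$ be invertible. Put*

$$
G=\big\{\tilde g(\xi^*)^{-1}+Dg_{\rm s}^{-1}D^\top\big\}^{-1},
\qquad
h_\perp=h-Dg_{\rm s}^{-1}D^\top g(D\theta_0)h .
$$

*Then, as $N\to\infty$,*

$$
R=\frac1{2N}h_\perp^\top Gh_\perp+\frac12\log\frac{|g_{\rm s}+\tilde g_{\rm s}|}{|g_{\rm s}|}+{\rm o}(1). \tag{2.2}
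$$

*The same formula holds with $h$ in place of $h_\perp$ if*

$$
D^\top g(D\theta_0)h={\rm o}(N). \tag{2.3}
$$

*Condition (2.3) is satisfied whenever $\theta_0$ minimizes the Kullback–Leibler divergence from $p_{\xi^*}$ to $p_{D\theta}$.*

See the Appendix for the proof.

**Remark 1.** Formula (2.2) with $h$ in place of $h_\perp$ is Theorem 1 of Yano and Komaki (2017). The centring (2.3) is absent from their statement, but their proof uses it, as equation (2) of their Appendix. The earlier version, Yano and Komaki (2015), defines $\theta_0$ to be the minimizer above.

The formula with $h$ can fail without this centring. Take $d=k=1$, $M=N$, observations $\mathcal N(\theta,1)$ and a flat prior. The risk is exactly $\frac12\log2$ at every true value, whereas that formula adds $h^2/4$. Expansion (2.2) covers both the centred and the uncentred case.

**Remark 2.** Conditions (C1)–(C4) are of the classical type that underlies the Taylor expansions in the original proof. They are imposed only on average over the observations.

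Condition (C5) expresses the premise of Laplace's method that parameters at a fixed distance can be ignored. It says nothing about shrinking neighbourhoods of $\bar\theta$, and it cannot be dropped. Take $M=N$, current observations $\mathcal N(\theta^2,1)$, future observations $\mathcal N(\theta,1)$, true value $1$, and a standard normal prior. By symmetry, the predictive distribution gives probability $1/2$ to a positive future sample mean, an event whose true probability tends to one. Hence $\liminf R\ge\log2$, while (2.2) would give $\frac12\log(5/4)$.

## 3. Models that satisfy the separation condition

This section describes the scope of Theorem 1 and is not used in its proof.

**Theorem 2.** *Assume $M={\rm O}(N)$ and (2.1). If the prior is proper and (C1) holds, then (C5) follows from any one of these conditions, required for every $\delta>0$.*

*(a) There are events $\Omega_N$, determined by $x^{(N)}$, with ${\rm P}(\Omega_N^c)={\rm o}(1/\log N)$ and $\sup_{\theta\in\Theta_\delta}{\rm P}_{D\theta}(\Omega_N)={\rm o}(N^{-k/2})$.*

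*(b) The current observations have a common density $f(\cdot\,;\xi)$ that does not depend on $N$, and the sub-model admits uniformly consistent tests of $\bar\theta$ against $\Theta_\delta$ based on them.*

*(c) The set $\Theta_{\rm s}$ is bounded, $\log L_N$ is Lipschitz on it with a constant of mean ${\rm O}(N)$, and*

$$
\liminf_{N\to\infty}\inf_{\theta\in\Theta_\delta}\frac1N\sum_{i=1}^N\int\big\{f_i(x;D\theta)^{1/2}-f_i(x;\xi^*)^{1/2}\big\}^2{\rm d}x>0 .
$$

*Moreover, all of (C1)–(C5) hold in the following case.*

*(d) $x_i\sim\mathcal N(z_i^\top\beta,\sigma^2)$, where $\sum_{i\le N+M}\|z_i\|^4={\rm O}(N)$ and $\sum_{i\le N}z_iz_i^\top\succeq cNI$ for some $c>0$. The sub-model sets some components of $\beta$ to zero. Either $\sigma$ is known and $\pi_{\rm s}=1$, or $\sigma$ is unknown and $\pi_{\rm s}=1/\sigma$.*

*Proof.* Write $T=T_N(\Theta_\delta)$.

(a) Tonelli's theorem gives ${\rm E}[T;\Omega_N]\to0$ and ${\rm E}T\le N^{k/2}$. With $\alpha={\rm P}(\Omega_N^c)$, Jensen's inequality gives

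$$
{\rm E}[\log(1+T);\Omega_N^c]\le\alpha\log(1+N^{k/2}/\alpha)\to0,
$$

where the bound is read as zero if $\alpha=0$. This step follows Clarke and Barron (1990).

(b) We use the standard blocking argument; see van der Vaart (1998, Chapter 10). Fix a test on $m$ observations whose error probabilities are all below $1/4$. By Scheffé's lemma, its rejection probability under $\xi^*$ is eventually below $1/3$. Let $\Omega_N$ be the event that its average over $\lfloor N/m\rfloor$ disjoint blocks is at most $1/2$. By Hoeffding's inequality, both probabilities in (a) are exponentially small.

(c) The hypothesis makes $\sup_{\Theta_\delta}{\rm E}L_N^{1/2}$ exponentially small. The net argument leading to (A.3) in the Appendix therefore applies with $S=\Theta_\delta$.

(d) Direct differentiation gives (C1) and shows that ${\rm E}(F_i^2+\|s_i\|^4)\le C(1+\|z_i\|^4)$, which gives (C2). The information in $x_i$ is ${\rm diag}(z_iz_i^\top,2)/\sigma^2$, with the last entry deleted if $\sigma$ is known. This gives (C3), and (C4) is clear.

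For (C5), the affinity between two normal laws yields ${\rm E}L_N(\theta)^{1/2}\le a(\theta)^N$, where

$$
a(\theta)=\Big(\frac{2\sigma\sigma^*}{\sigma^2+\sigma^{*2}}\Big)^{1/2}\exp\Big\{-\frac{c\|\beta-\beta^*\|^2}{4(\sigma^2+\sigma^{*2})}\Big\}.
$$

On $\Theta_\delta$ we have $a\le e^{-b}$ for some $b>0$. Integrating first over $\beta$ shows that $\int a^{2d}\pi_{\rm s}={\rm O}(1)$. Hence ${\rm E}\int_{\Theta_\delta}L_N^{1/2}\pi_{\rm s}={\rm O}(e^{-bN})$.

Let $Y$ be the supremum over the full model of the log likelihood ratio of $x^{(N)}$. For known variance, $2Y\sim\chi^2_d$. Otherwise $2Y$ is the sum of a $\chi^2_{d-1}$ variable and $N(V-1-\log V)$, where $NV\sim\chi^2_{N-d+1}$. We have $0\le V-1-\log V\le(V-1)^2/V$, ${\rm E}(V-1)^8={\rm O}(N^{-4})$ and ${\rm E}V^{-4}={\rm O}(1)$. Thus ${\rm E}Y^2={\rm O}(1)$ in both cases. Since $L_N\le e^{Y/2}L_N^{1/2}$,

$$
{\rm E}\log(1+T)\le\tfrac12{\rm E}(Y-bN)_++N^{k/2}e^{bN/2}\,{\rm E}\int_{\Theta_\delta}L_N^{1/2}\pi_{\rm s}\to0 .\qquad\square
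$$

## 4. Discussion and Conclusion

Under (C1)–(C5), the risk expansion reduces to a Gaussian integral, although the score is never shown to be asymptotically Gaussian. The logarithm of the integral is quadratic in the score, so its mean depends on two moments only.

The proof also explains the matrix $G$. By (A.6), the misspecification term is the least total cost of a move within the sub-model. The move itself is measured by the current information, and the discrepancy that remains is measured by the future information.

We have treated only the risk of the Bayesian predictive distribution. The comparison with plug-in prediction and the unbiasedness of the criterion in Yano and Komaki (2017) combine this expansion with moment calculations for maximum likelihood estimators, which we have not revisited.

## Appendix

Lemma A1 discards the parameters outside a shrinking ball. Lemma A2 evaluates the expected log marginal likelihood, and Theorem 1 follows by subtraction. The assumptions of Theorem 1 are in force throughout. Constants $C$ and $C_K$ do not depend on $N$. Multiplying the prior by a constant affects neither $R$ nor (C5), so we take $\pi_{\rm s}(\bar\theta)=1$.

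For $n\in\{N,N+M\}$, put

$$
\Delta=\frac1{\sqrt N}\sum_{i\le n}s_i,\qquad J={\rm E}\Delta\Delta^\top,\qquad J_{\rm s}=D^\top JD .
$$

By (C1)–(C3), ${\rm E}\Delta=0$, $J$ is bounded, and $J_{\rm s}\succeq(\lambda/2)I_k$.

We record two consequences of (C2). The first is that

$$
\tau(K):=\sup_N\frac1N\sum_{i\le N+M}{\rm E}\big[\|s_i\|^2;F_i>K\big]\to0\qquad(K\to\infty), \tag{A.1}
$$

because each summand is at most ${\rm E}[\|s_i\|^2;\|s_i\|>K^{1/4}]+K^{-1/2}{\rm E}F_i$. The second is that $\|\Delta\|^2$ is uniformly integrable. Indeed, split each $s_i$ according to whether $F_i\le K$, and centre both parts. This writes $\Delta$ as a vector with fourth moment at most $CK^4$ plus a vector with second moment at most $\tau(K)$.

**Lemma A1.** *Let $S_N=\{\theta\in\Theta_{\rm s}:\|\theta-\theta_0\|>N^{-1/2}\log N\}$. For $n\in\{N,N+M\}$,*

$$
{\rm E}\log\{1+T_n(S_N)\}\to0 .
$$

*Proof.* Since ${\rm E}[T_{N+M}(S_N)\mid x^{(N)}]\le T_N(S_N)$, Jensen's inequality reduces the claim to $n=N$. By (C5) and the subadditivity of $\log(1+\cdot)$, we may also replace $S_N$ by $S=S_N\setminus\Theta_\delta$, for a fixed $\delta$ as small as we wish. In particular, we may assume that $D\theta\in U$ and $\pi_{\rm s}(\theta)\le2$ whenever $\|\theta-\bar\theta\|\le\delta$.

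For $\theta\in S$, put $v=D\theta-\xi^*$ and $\rho_i=\{f_i(x_i;D\theta)/f_i(x_i;\xi^*)\}^{1/2}$. Since ${\rm E}\rho_i^2=1$, we have ${\rm E}\rho_i=1-\frac12{\rm E}(\rho_i-1)^2$. On $\{F_i\le K\}$, Taylor's theorem gives $(\rho_i-1)^2\ge\frac14(v^\top s_i)^2-C_K\|v\|^3$. By independence,

$$
-\log{\rm E}L_N(\theta)^{1/2}\ge\frac12\sum_{i\le N}{\rm E}(\rho_i-1)^2\ge\frac18v^\top g(\xi^*)v-N\tau(K)\|v\|^2-NC_K\|v\|^3 .
$$

Let $r=\|\theta-\theta_0\|$, so that $N^{-1/2}\log N<r\le2\delta$. Uniformly on $S$, $v=D(\theta-\theta_0)+{\rm o}(r)$. By (C3), the right side is therefore at least $Nr^2\{\lambda/8-\tau(K)-2\delta C_K-{\rm o}(1)\}$. Fixing $K$ large by (A.1), and then $\delta$ small, we obtain

$$
\sup_{\theta\in S}{\rm E}L_N(\theta)^{1/2}\le\exp\{-\lambda(\log N)^2/16\}. \tag{A.2}
$$

Choose ${\rm O}(N^{2k})$ points $\theta_j\in S$ such that every point of $S$ is within $N^{-2}$ of one of them. As $\log L_N$ has Lipschitz constant $\sum_{i\le N}F_i$ on $S$,

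$$
T_N(S)\le CN^{k/2}\exp\Big(N^{-2}\sum_{i\le N}F_i\Big)\max_jL_N(\theta_j).
$$

Apply $\log(1+e^ab)\le a+\sqrt b$, valid for $a,b\ge0$, and bound the maximum of the square roots by their sum. This gives

$$
{\rm E}\log\{1+T_N(S)\}\le\frac CN+CN^{9k/4}\sup_{\theta\in S}{\rm E}L_N(\theta)^{1/2}, \tag{A.3}
$$

which tends to zero by (A.2). $\square$

Define

$$
\mu(J)=\min_{u\in\mathbb R^k}(h-Du)^\top J(h-Du)=h^\top Jh-h^\top JDJ_{\rm s}^{-1}D^\top Jh .
$$

**Lemma A2.** *For $n\in\{N,N+M\}$,*

$$
{\rm E}\log T_n(\Theta_{\rm s})=\frac k2\log(2\pi e)-\frac12\log|J_{\rm s}|-\frac12\mu(J)+{\rm o}(1).
$$

*Proof.* Substitute $\theta=\theta_0+u/\sqrt N$, so that $N^{k/2}{\rm d}\theta={\rm d}u$, and put

$$
\Lambda(u)=(Du-h)^\top\Delta-\tfrac12(Du-h)^\top J(Du-h).
$$

Taylor's theorem at $\xi^*$ gives

$$
\sup_{\|u\|\le\log N}\big|\log L_n(\theta)-\Lambda(u)\big|
\le C(\log N)^3\Big\{\Big\|\frac1N\sum_{i\le n}(H_i-{\rm E}H_i)\Big\|+N^{-3/2}\sum_{i\le n}F_i\Big\}. \tag{A.4}
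$$

By independence and (C2), the expression in braces has mean ${\rm O}(N^{-1/2})$. With (C4), it follows that

$$
\varepsilon:=\sup_{\|u\|\le\log N}\big|\log\{L_n(\theta)\pi_{\rm s}(\theta)\}-\Lambda(u)\big|
\quad\text{satisfies}\quad{\rm E}\varepsilon\to0 .
$$

Let $W=\int_{\mathbb R^k}e^{\Lambda(u)}{\rm d}u$. Completing the square shows that $e^\Lambda/W$ is the normal density with mean $m=J_{\rm s}^{-1}D^\top(\Delta+Jh)$ and covariance $J_{\rm s}^{-1}$, and that

$$
\log W=\frac k2\log(2\pi)-\frac12\log|J_{\rm s}|+\frac12m^\top J_{\rm s}m-h^\top\Delta-\frac12h^\top Jh .
$$

Since ${\rm E}\,m^\top J_{\rm s}m=k+h^\top JDJ_{\rm s}^{-1}D^\top Jh$, the main term in the lemma is exactly ${\rm E}\log W$.

Let $Q$ be the mass that this normal law gives to $\{\|u\|\le\log N\}$, and let $T=T_n(S_N)$. Then $e^{-\varepsilon}QW\le T_n(\Theta_{\rm s})\le e^\varepsilon W+T$, and hence

$$
\big|\log T_n(\Theta_{\rm s})-\log W\big|\le\varepsilon-\log Q+\log(1+T/W). \tag{A.5}
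$$

The right side tends to zero in probability. Indeed, $m$ and $\log W$ are bounded in probability, $J_{\rm s}^{-1}$ is bounded, and $T\to0$ in probability by Lemma A1.

The right side is also uniformly integrable. Both $|\log W|$ and $-\log Q$ are at most $C(1+\|\Delta\|^2)$; for $Q$, integrate the normal density over the unit ball only. The right side of (A.5) is thus at most

$$
\varepsilon+\log(1+T)+C(1+\|\Delta\|^2),
$$

where the first two terms tend to zero in mean and the last is uniformly integrable. Therefore both sides of (A.5) tend to zero in mean. $\square$

**Proof of Theorem 1.** By the definition of the predictive density,

$$
R={\rm E}\log T_N(\Theta_{\rm s})-{\rm E}\log T_{N+M}(\Theta_{\rm s}).
$$

Put $A=g(D\theta_0)/N$, $B=\tilde g(\xi^*)/N$ and $A_{\rm s}=D^\top AD$. By (C3), $J=A+{\rm o}(1)$ for $n=N$, and $J=A+B+{\rm o}(1)$ for $n=N+M$. Also $D^\top BD=\tilde g_{\rm s}/N+{\rm o}(1)$. As $h$, $J$ and $J_{\rm s}^{-1}$ are bounded, Lemma A2 gives

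$$
2R=\mu(A+B)-\mu(A)+\log\frac{|g_{\rm s}+\tilde g_{\rm s}|}{|g_{\rm s}|}+{\rm o}(1).
$$

We have $h=h_\perp+Du_0$ with $u_0=A_{\rm s}^{-1}D^\top Ah$, so replacing $h$ by $h_\perp$ changes neither minimum. Since $D^\top Ah_\perp=0$,

$$
\mu(A+B)-\mu(A)=\min_u\big\{u^\top A_{\rm s}u+(h_\perp-Du)^\top B(h_\perp-Du)\big\}. \tag{A.6}
$$

Let $w=(B^{-1}+DA_{\rm s}^{-1}D^\top)^{-1}h_\perp=Gh_\perp/N$. At $u=A_{\rm s}^{-1}D^\top w$ we have $h_\perp-Du=B^{-1}w$, so the convex function in (A.6) has gradient $2A_{\rm s}u-2D^\top w=0$. Its minimum is therefore

$$
w^\top(DA_{\rm s}^{-1}D^\top+B^{-1})w=h_\perp^\top Gh_\perp/N .
$$

This proves (2.2).

Condition (2.3) is equivalent to $u_0\to0$. Since $0\preceq G/N\preceq B$ is bounded, it allows $h_\perp$ to be replaced by $h$.

Finally, suppose that $\theta_0$ minimizes the divergence $-{\rm E}\log L_N(\theta)$. The vector $u_0$ is bounded, so (A.4) with $n=N$ gives

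$$
0\ge{\rm E}\log L_N(\theta_0+u_0/\sqrt N)-{\rm E}\log L_N(\theta_0)=\tfrac12u_0^\top A_{\rm s}u_0+{\rm o}(1).
$$

Hence $u_0\to0$, which is (2.3). $\square$
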